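# Exactly When Selection on a Linearly Growing Validation Sample Is Monotone

Claude

*Autonomous unpublished manuscript*

## Preface

Keeping the model with the best validation score is the simplest way to choose between models, and one expects a larger validation sample to improve the choice. Kam's thesis confirmed this for models that err independently. This paper determines how far that assumption can be relaxed.

---

Kam proved that choosing the empirically best of $k$ hypotheses gives a monotone learning curve when the hypotheses classify independently. We strengthen the conclusion and replace the assumption by necessary and sufficient conditions, using one shared validation sample. Under a symmetry condition that includes independence, the whole empirical ranking improves: the rankings at successive sample sizes can be coupled so that a correctly ordered pair never becomes wrongly ordered. For a fixed dependence structure with full support, Kam's algorithm is monotone for all error rates exactly when this condition holds. For a fixed hypothesis set satisfying a balance condition, which is automatic in classification, some tie rule is monotone for all distributions exactly when the hypotheses form the bases of a matroid. For classifiers this leaves precisely the histogram classes. When the conditions fail, neither a burn-in nor a larger constant step restores monotonicity.

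## I. Introduction

A learner is monotone if its expected true error never increases with the sample size. Viering, Mey and Loog [2] asked which learners have this property. Empirical risk minimisation (ERM) can lack it [3]. Wrapper algorithms can restore it [6], but their output no longer minimises the empirical error.

Kam [1] studied ERM itself, as a rule for choosing from a finite hypothesis set $H$ on a linearly growing validation sample. The main theorem of that work says that the rule is monotone if the hypotheses classify independently. Hypotheses evaluated on the same instances rarely do, and enforcing independence takes $|H|$ new instances per step. We therefore keep a single shared sample and consider three subquestions:

1) Does only the winner improve, or the entire ranking of the hypotheses?
2) For which kinds of dependence is the rule monotone, whatever the error rates are?
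3) For which hypothesis sets is the rule monotone, whatever the distribution is?

Theorems 1, 2 and 3 answer these in turn. Theorem 4 adds a necessary condition for binary classification that applies even when ties are broken by inspecting the sample.

Earlier results are reviewed in Section II. Section III fixes the setting and Section IV the algorithm. Section V states and proves the theorems, with the proofs of the lemmas in the appendices. Sections VI and VII discuss limitations and conclude.

## II. Related Works

Devroye, Györfi and Lugosi [4] asked whether a universally consistent rule can be monotone, and Pestov [5] constructed one. Bousquet et al. [6] gave a wrapper that makes any classification learner monotone. Mhammedi [7] obtained monotonicity with high probability for bounded losses. These works design new learners.

Less is known about ERM. Loog, Viering and Mey [3] gave non-monotone examples. Majority vote on a fixed partition is monotone [4], as is the rule that memorises the majority label of each input [8]. The central lemma of Bousquet et al. [6] shows that randomised ERM is monotone on a class in which exactly one hypothesis is correct on each instance. Kam [1] covers independent hypotheses and any two dependent ones. Li, Zhang and Li [9] prove monotonicity of a PAC upper bound rather than of the learning curve itself. Sellke and Yin [10] treat maximum likelihood in well-specified parametric models.

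The closest classical work is in ranking and selection. Bahadur and Goodman [11], Lehmann [12] and Eaton [13] proved that ranking by score is optimal among permutation-invariant rules. Their results apply to laws like those we call symmetric, and to losses that do not increase when *any* two wrongly ordered entries are exchanged. Ignoring the last instance is an invariant rule, so monotonicity follows for such losses, including the error of the winner. We therefore do not claim the implication (c) ⇒ (a) of Theorem 2 as new.

Theorem 1 goes further, since it only requires the loss not to increase when two wrongly ordered *neighbours* are exchanged. That larger class of losses is what we need for general matroids. To our knowledge Theorem 1, the necessity in Theorem 2, and Theorems 3 and 4 are new.

Several ingredients are borrowed:

- The split into an outflow equality and an inflow inequality follows Kam [1].
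- Symmetric laws are the extended Rasch models of psychometrics [14].
- The averaging argument in Appendix C follows Harris's method for correlation inequalities [15].
- The two kinds of exchange define the strong and weak Bruhat orders. Johnson, Leader and Long [16] showed that increasing events are positively correlated in the former but need not be in the latter. Appendix C uses one function of each kind.

## III. Background

### A. Notation and Setting

Let $H=\{h_1,\dots,h_k\}$. Each hypothesis is either correct or wrong on an instance. The *outcome* of an instance is the vector $x\in\{0,1\}^k$ with $x_i=1$ when $h_i$ is correct, and $|x|=\sum_i x_i$. Except in Theorem 4, the learner sees only outcomes, so we identify the data distribution $D$ with the law of the outcome.

A sample $S_t$ has i.i.d. outcomes $X_1,\dots,X_t$ and *score vector* $N_t=X_1+\dots+X_t$. The true error of $h_i$ is $\epsilon_i=D(x_i=0)$. We write $E_t$, or $E_t(D)$, for the expected true error of the hypothesis returned on $S_t$.

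**Definition 1 (Monotonicity)** *A learner is monotone on a family $\mathcal D$ if $E_{t+1}(D)\le E_t(D)$ for all $t\ge0$ and $D\in\mathcal D$. It is eventually monotone on $\mathcal D$ if there are integers $c\ge1$ and $t_0\ge1$ such that $E_{t+c}(D)\le E_t(D)$ for all $t\ge t_0$ and $D\in\mathcal D$.*

Our positive results give the first property. Our negative results exclude even the second.

### B. Kam

Kam's algorithm returns a uniformly random hypothesis of highest score. Theorem 2 of [1] states that it is monotone when the coordinates of the outcome are independent.

Some assumption is needed. Let the outcome be $(1,0,0)$ with probability $2/5$ and $(0,1,1)$ otherwise. The worst hypothesis $h_1$ is then returned with probability $0.32$ at $t=2$ and $0.352$ at $t=3$.

## IV. Algorithm

A *tie rule* $\rho$ assigns to each nonempty $V\subseteq H$ a probability distribution $\rho_V$ on $V$. Uniform choice, a fixed order of preference and a random order of preference are all tie rules.

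**Algorithm 1**

```
1: procedure M(H, S_t, ρ)
2:     compute the score of every h in H on S_t
3:     V ← the set of hypotheses with the highest score
4:     return a hypothesis drawn from ρ_V
5: end procedure
```

Kam's algorithm is Algorithm 1 with uniform $\rho_V$. The *leaderboard* $\sigma_t$ lists all hypotheses by decreasing score, with ties in uniformly random order. Kam's algorithm returns its top entry.

We need one more tie rule. Let $\mathcal T$ be the set of outcomes that some instance produces, and call its elements *types*. Let $B_h\subseteq\mathcal T$ be the set of types on which $h$ is correct. We identify hypotheses that have the same $B_h$. The *priority rule* draws a uniformly random bijection $\omega:\mathcal T\to\{1,\dots,|\mathcal T|\}$ and returns the $h\in V$ with the largest value of $\sum_{e\in B_h}2^{-\omega(e)}$.

## V. Theoretical Results

#### 1. Assumptions

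**Definition 2 (Symmetric Law)** *$D$ is symmetric if there are numbers $\theta_i\ge0$ and a function $\kappa\ge0$ such that, with $0^0=1$,*

$$D(x)=\kappa(|x|)\prod_{i=1}^k\theta_i^{x_i}. \tag{1}$$

The error rates may all differ, since only the interaction between the hypotheses has to be symmetric. The following laws are symmetric:

- Independent hypotheses with positive error rates, and every full-support law for $k=2$. Together with their limits, these are the cases in [1].
- Every law under which exactly one hypothesis is correct. This is the case in [6].
- Laws with shared difficulty. Each instance has a random difficulty $\beta>0$ with any distribution. Given $\beta$, the hypotheses are correct independently, with probabilities $\theta_i/(\theta_i+\beta)$.

For a symmetric law we number the hypotheses so that $\theta_1\ge\dots\ge\theta_k$. Then $\epsilon_1\le\dots\le\epsilon_k$, because by (1) the difference $\epsilon_j-\epsilon_i$ is a nonnegative multiple of $\theta_i-\theta_j$. For a ranking $\sigma$, let $\mathrm{Inv}(\sigma)$ be the set of pairs $i<j$ with $h_j$ ranked above $h_i$.

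**Definition 3 (Dependence Structure)** *For $\nu:\{0,1\}^k\to(0,\infty)$, let $\mathcal D_\nu$ be the family of laws $D(x)\propto\nu(x)\prod_i\theta_i^{x_i}$ with $\theta\in(0,\infty)^k$.*

The laws in $\mathcal D_\nu$ share all conditional odds ratios, and there is exactly one of them for each vector of error rates in $(0,1)^k$. Independence is the case $\nu\equiv1$.

**Definition 4 (Balanced and Matroidal Sets)** *$H$ is balanced if all its hypotheses have the same error under some law with full support on $\mathcal T$. It is matroidal if the sets $B_h$ are the bases of a matroid. That is, for all $h,h'$ and $e\in B_h\setminus B_{h'}$, there is an $f\in B_{h'}\setminus B_h$ such that $B_h-e+f$ is again one of these sets.*

Every finite set of classifiers with finitely many labels is balanced. To see this, take finitely many inputs that produce all types, and label them uniformly at random. The same argument applies to predictors that output a list of labels of a fixed length.

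**Theorem 1 (Monotonicity of the Leaderboard)** *If $D$ is symmetric, there is a coupling of $\sigma_0,\sigma_1,\sigma_2,\dots$ under which*

$$\mathrm{Inv}(\sigma_0)\supseteq\mathrm{Inv}(\sigma_1)\supseteq\mathrm{Inv}(\sigma_2)\supseteq\cdots$$

*almost surely. Under this coupling, for all nonempty subsets of $H$ at once, the true error of the highest-ranked member never increases.*

**Theorem 2 (Monotonicity for All Error Rates)** *For every $k$ and every $\nu>0$, the following are equivalent:*

*(a) Kam's algorithm is monotone on $\mathcal D_\nu$.*

*(b) Kam's algorithm is eventually monotone on $\mathcal D_\nu$.*

*(c) The laws in $\mathcal D_\nu$ are symmetric.*

**Theorem 3 (Monotonicity for All Distributions)** *For a finite balanced $H$, the following are equivalent:*

*(a) Algorithm 1 with the priority rule is monotone on all distributions.*

*(b) Algorithm 1 with some tie rule is eventually monotone on all distributions.*

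*(c) $H$ is matroidal.*

Call a set of classifiers a *histogram class* if it arises as follows. The input space is partitioned into finitely many cells. Each cell has a menu of classifiers, any two of which disagree at every point of that cell. The class consists of all ways to choose one menu entry per cell.

**Corollary 1 (Classification)** *Let $H$ be a finite set of classifiers with finitely many labels. If $H$ is a histogram class, Kam's algorithm is monotone on all distributions. Otherwise no tie rule is even eventually monotone on all distributions.*

**Theorem 4 (Arbitrary ERM)** *Let $H$ be a finite or infinite class of binary classifiers. Suppose some learner that always returns an empirical error minimiser in $H$ is eventually monotone on all distributions. Then the restriction of $H$ to any finite set of inputs is an affine space over $\mathbb F_2$.*

In particular, the size of every such restriction is a power of two. This excludes thresholds, intervals and halfspaces, however ties are broken.

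### A. Preliminaries

A *repair* of a ranking swaps two neighbours that form an inversion. A function $\Phi$ on rankings is *increasing* if no repair decreases it.

We have $\mathrm{Inv}(\sigma')\subseteq\mathrm{Inv}(\sigma)$ exactly when $\sigma'$ can be reached from $\sigma$ by repairs. One direction holds because a repair removes one inversion and changes no other pair. For the other, suppose the inclusion holds and $\sigma\ne\sigma'$. Some pair of neighbours in $\sigma$ is ordered differently in $\sigma'$, and swapping it is a repair that preserves the inclusion.

Besides the central and local limit theorems, we use four standard results.

- **(F1)** Suppose two random elements of a finite partially ordered set satisfy $\mathbb E\Phi(\sigma)\le\mathbb E\Phi(\sigma')$ for all increasing $\Phi$. Then they can be coupled so that $\sigma\le\sigma'$ [17].
- **(F2)** Scan the elements of a matroid by decreasing weight, and keep each one that raises the rank. The result is a basis of maximum weight [18].
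- **(F3)** A nonempty family of subsets of a finite set is the family of bases of a matroid exactly when every edge of the convex hull of their indicator vectors has direction $\mathbf 1_e-\mathbf 1_f$ for some $e,f$ [19].
- **(F4)** In $\mathcal D_\nu$, the map from $\ln\theta$ to the vector of error rates is an analytic bijection onto $(0,1)^k$ with analytic inverse [20].

### B. Outflow Equality and Inflow Inequality

We divide the step from $t$ to $t+1$ into two halves. Let $\sigma_{t+1/2}$ rank the hypotheses by

$$N_t+\tfrac12X_{t+1}=N_{t+1}-\tfrac12X_{t+1}, \tag{2}$$

with ties in uniformly random order. The first half can only break ties, and the second can only create them.

**Lemma 1 (Outflow Equality)** *If $D$ is symmetric, then $\sigma_{t+1/2}$ and $\sigma_{t+1}$ have the same law.*

**Lemma 2 (Inflow Inequality)** *If $D$ is symmetric and $\Phi$ is increasing, then $\mathbb E\Phi(\sigma_t)\le\mathbb E\Phi(\sigma_{t+1/2})$.*

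The proofs are in Appendices B and C.

### C. Three-Way Ties

The negative results rest on the following idea. Suppose probability is still moving between equally good hypotheses at time $t$. Making the receiving hypothesis slightly worse then makes the learning curve rise, unless the movement is exponentially small.

**Lemma 3 (Perturbation)** *Let a learner be eventually monotone, with constants $c,t_0$, on a family $\{D_\eta:|\eta|\le\eta_0\}$ with $d_{TV}(D_\eta,D_0)\le C|\eta|$. Let $p_t(D)$ be the probability of an event determined by $S_t$ and independent randomness. Suppose that $p_t(D_0)\to p_\infty$ and that, for some $\gamma>0$ and some function $\epsilon(\eta)$,*

$$|E_t(D_\eta)-\epsilon(\eta)-\eta\,p_t(D_\eta)|\le Ce^{-\gamma t}. \tag{3}$$

*Then $|p_t(D_0)-p_\infty|\le C'te^{-\gamma t/2}$ whenever $t\ge t_0$ and $e^{-\gamma t/2}\le\eta_0$. The constant $C'$ depends only on $C,\gamma,c$.*

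Say that $G=\{h_1,h_2,h_3\}$ is a *best triple* for $D\in\mathcal D$ if the following hold:

- Its members are exactly the hypotheses of least true error.
- Any two of them have different outcomes with positive probability.
- For each $i\le3$ and all small $|\eta|$, there is a $D_\eta\in\mathcal D$ within total variation $O(|\eta|)$ of $D$ under which the other two members have equal error and the error of $h_i$ is larger by $\eta$.

For such a triple, let $a_i$ be the probability that $h_i$ is the only correct member of $G$. Let $b_i$ be the probability that it is the only wrong one. Because the errors are equal, $d=a_i-b_i$ does not depend on $i$. With $\{i,j,l\}=\{1,2,3\}$, put

$$m_i=a_i+b_i,\qquad q=m_1m_2+m_1m_3+m_2m_3,$$

$$R_i=\frac13+\frac16\Big(1-\frac{3m_jm_l}{q}\Big)\Big(1+\frac{3d^2}{q}\Big). \tag{4}$$

The outcomes of $h_i$ and $h_j$ differ with probability $m_i+m_j>0$, so $q>0$. Write $\rho_{ij}=\rho_{\{h_i,h_j\}}(h_i)$ and $\rho_i=\rho_G(h_i)$.

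**Lemma 4 (Three-Way Ties)** *Suppose Algorithm 1 is eventually monotone on $\mathcal D$, and $G$ is a best triple for $D\in\mathcal D$. Then:*

*(a) $\sum_{j\ne i}(\rho_{ij}-\frac12)/\sqrt{m_i+m_j}=0$ for each $i$.*

*(b) If all $\rho_{ij}=\frac12$, then $R_i=4\rho_i-1$ for each $i$.*

*(c) If all $\rho_{ij}=\frac12$ and $m_3=0$, then $m_1=m_2$.*

The proofs are in Appendices D and E.

### D. Theorem 1

#### 1. To Prove

The leaderboards can be coupled so that their inversion sets decrease.

#### 2. Proof

Lemmas 1 and 2 give $\mathbb E\Phi(\sigma_t)\le\mathbb E\Phi(\sigma_{t+1})$ for every increasing $\Phi$. By (F1), each consecutive pair has a coupling with $\mathrm{Inv}(\sigma_{t+1})\subseteq\mathrm{Inv}(\sigma_t)$. Use these couplings as the transitions of a Markov chain.

Suppose the highest-ranked member of a subset changes from $h_i$ to $h_j$. This pair has changed order, so it was an inversion before the change. Hence $j<i$ and $\epsilon_j\le\epsilon_i$. QED

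### E. Theorem 2

#### 1. To Prove

Theorem 1 gives (c) ⇒ (a), and (a) ⇒ (b) is immediate. It remains to show (b) ⇒ (c). We may assume $k\ge3$.

#### 2. Proof

Take any three hypotheses and call them $G=\{h_1,h_2,h_3\}$. By (F4) we may parametrise $\mathcal D_\nu$ by the error rates. Consider the convex slice on which $\epsilon_1=\epsilon_2=\epsilon_3$.

On the relatively open part of this slice where all other errors are larger, $G$ is a best triple. For the uniform tie rule, Lemma 4(b) gives $R_i=1/3$. By (4), $m_jm_l=q/3$ for every pair, so $m_1=m_2=m_3$. Since $a_i-b_i=d$,

$$a_1=a_2=a_3,\qquad b_1=b_2=b_3. \tag{5}$$

These quantities are analytic in the error rates, so (5) holds on the entire slice.

Fix $T\subseteq\{4,\dots,k\}$. Keep the errors on $G$ equal to $1/2$. Let the errors in $T$ tend to $0$ and the remaining errors tend to $1$. With probability tending to one, the correct hypotheses outside $G$ are exactly those in $T$.

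Given this event, the outcome on $G$ has a law in the three-dimensional family generated by $\nu(\cdot,\mathbf 1_T)$, with error rates tending to $1/2$. By (F4), that law converges to the member $D^*$ whose three error rates equal $1/2$. The unconditional law on $G$ has the same limit, so $D^*$ satisfies (5). It has full support, and therefore

$$\frac{D^*(110)\,D^*(000)}{D^*(100)\,D^*(010)}=\frac{D^*(101)\,D^*(000)}{D^*(100)\,D^*(001)}. \tag{6}$$

The parameters $\theta$ cancel from both ratios. Expand $\ln\nu(x)=\sum_Uc_U\prod_{i\in U}x_i$. Then (6) becomes

$$\sum_{U\subseteq T}c_{U\cup\{1,2\}}=\sum_{U\subseteq T}c_{U\cup\{1,3\}}.$$

Induction on $|T|$ gives $c_{T\cup\{1,2\}}=c_{T\cup\{1,3\}}$.

The three hypotheses were arbitrary. So for $|U|\ge2$, replacing one element of $U$ does not change $c_U$, and $c_U$ depends only on $|U|$. The terms with $|U|=1$ can be absorbed into $\theta$. This gives the form (1). QED

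### F. Theorem 3

#### 1. To Prove

We show (c) ⇒ (a) and (b) ⇒ (c). The implication (a) ⇒ (b) is immediate.

#### 2. Proof

**Matroids are monotone.** We apply Theorem 1 with the types in the role of the hypotheses. Each instance gives one point to its own type. This law has the form (1), with $\theta_e=D(e)$ and $\kappa(r)=\mathbf 1\{r=1\}$.

Let $n_e$ be the number of instances of type $e$. Sorting the weights $n_e+2^{-\omega(e)}$ produces the leaderboard $\sigma_t$ of the types. Since $\sum_e2^{-\omega(e)}<1$, the priority rule returns the unique basis of maximum total weight. By (F2), this is the greedy basis $B(\sigma_t)$.

Suppose a repair moves $f$ above its neighbour $e$, so that $D(f)\ge D(e)$. The rank increment of every other element is unchanged, and so is the sum of the increments of $e$ and $f$. By submodularity of the rank, the increment of $f$ cannot fall. The greedy basis therefore stays the same or trades $e$ for $f$. Its error $1-D(B(\sigma))$ does not increase, and Theorem 1 gives (a).

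**A forbidden triangle.** Now assume (b). Let $P\subseteq\mathbb R^{\mathcal T}$ be the convex hull of the vectors $\mathbf 1_{B_h}$. Each of these vectors is a vertex.

Every face of $P$ is the set of maximisers of some full-support law $D$. To obtain one, add a small multiple of a functional exposing the face to a balancing law, and normalise.

If the face is a triangle, its hypotheses form a best triple for $D$. Indeed, affine independence gives a direction $\Delta$ that produces the required error differences. Subtracting a multiple of $D$ makes the entries of $\Delta$ sum to zero without changing these differences. We can then take $D_\eta=D+\eta\Delta$.

We claim that

$$\text{in such a triple, no index } i \text{ has both } a_i>0 \text{ and } b_i>0. \tag{7}$$

Suppose $a_1,b_1>0$. Add mass $s$ to one type counted by $a_1$ and mass $s$ to one type counted by $b_1$, and normalise. For small $s\ge0$, the same hypotheses remain a best triple.

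The conclusions of Lemma 4 are unchanged when $m_1,m_2,m_3,d$ are scaled together, so we may ignore the normalisation. They therefore hold for an interval of values of $m_1$, with $m_2,m_3,d$ fixed.

Part (a), for $i=2$ and $i=3$, now forces every $\rho_{ij}=1/2$. By part (b), the product

$$(1-3m_2m_3/q)(1+3d^2/q)$$

is constant while $q$ ranges over an interval. Comparing powers of $1/q$ gives $d^2=m_2m_3$ and $d^2m_2m_3=0$. Hence $m_2m_3=0$, say $m_3=0$. Part (c) then requires $m_1=m_2$ throughout the interval, which is impossible. This proves (7).

**All edges are exchanges.** Suppose an edge $[v,v']$ of $P$ has two distinct types $e,f$ with

$$(v_e,v_f)=(0,0),\qquad (v'_e,v'_f)=(1,1).$$

Distinct types differ on some hypothesis. After possibly swapping $e$ and $f$, the functional $y\mapsto y_e-y_f$ is thus positive somewhere on $P$, while it vanishes on the edge.

It is then positive somewhere on a two-dimensional face $F$ containing the edge. To see this, project along the edge, which becomes a vertex, and use that a non-optimal vertex has an improving edge. So $F$ has a vertex $w$ with $(w_e,w_f)=(1,0)$.

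The coordinates $e,f$ send $v,v',w$ to affinely independent points, so they are injective on the plane of $F$. A fourth vertex would have to map to $(0,1)$, making $[v,v']$ a diagonal. Hence $F$ is the triangle with vertices $v,v',w$.

Choose a full-support law exposing $F$. Type $e$ gives $b_v>0$, and type $f$ gives $a_{v'}>0$. If $d\ge0$ then $a_v>0$, and if $d\le0$ then $b_{v'}>0$. Both cases contradict (7).

Thus along any edge at most one coordinate rises, and by symmetry at most one falls. By balance, exactly one does each. Now (F3) gives (c). QED

### G. Corollary 1

#### 1. To Prove

A set of classifiers is matroidal exactly when it is a histogram class, and in that case the priority rule breaks the ties in Algorithm 1 uniformly.

#### 2. Proof

In a histogram class, set aside the types on which all hypotheses are correct or all are wrong. The other types correspond to the entries of the menus of size at least two. Each $B_h$ contains one entry from each such menu, so the sets $B_h$ are the bases of a partition matroid. The priority rule chooses independently and uniformly among the tied entries of each menu. This is the uniform choice among minimisers.

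Conversely, let $H$ be matroidal. For an input $z$, let $C_z$ be the set of nonzero types of the instances $(z,y)$, as $y$ ranges over the labels. Every basis contains exactly one element of $C_z$.

Take distinct $e,f\in C_z$ and a basis $B$ containing $e$. Apply the exchange property with a basis containing $f$. The result must meet $C_z$, so it is $B-e+f$. If also $e\in C_{z'}$, this new basis must meet $C_{z'}$, which gives $f\in C_{z'}$. Hence the sets $C_z$ are pairwise equal or disjoint.

Group the inputs with the same $C_z$ into cells. On a cell, two hypotheses agree everywhere if their bases contain the same element of $C_z$, and disagree everywhere otherwise. The exchanges above show that all combinations across cells occur. QED

### H. Theorem 4

#### 1. To Prove

If some finite restriction of $H$ is not affine, then no ERM learner is eventually monotone on all distributions.

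#### 2. Proof

By Appendix F, there are a finite set $J$ of labelled inputs and two further inputs $z_1,z_2$ with the following property. The hypotheses that agree with $J$ show exactly three patterns on $(z_1,z_2)$. Name the patterns $g_0,g_1,g_2$, where $g_i$ differs from $g_0$ only at $z_i$.

Suppose an ERM learner is eventually monotone. Let $p_t$ be the probability that its output agrees with $J$ and has pattern $g_1$.

First let $J\ne\emptyset$. For $m\in(0,1)$ and $0<\delta\le1/(4|J|)$, give $z_1$ mass $\delta m$ and $z_2$ mass $\delta(1-m)$, both with fair random labels. Spread the remaining mass uniformly over $J$.

By Hoeffding's inequality, each point of $J$ occurs more often than $z_1$ and $z_2$ together, except with probability $Ce^{-\gamma t}$. Here $C$ and $\gamma$ depend only on $|J|$. On this event every minimiser agrees with $J$.

The score advantages of $g_1$ and $g_2$ over $g_0$ are centred and uncorrelated, with variances $t\delta m$ and $t\delta(1-m)$. The central limit theorem gives

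$$p_t\longrightarrow\varphi(m)=\frac14+\frac1{2\pi}\arctan\sqrt{\frac m{1-m}}.$$

Biasing the label of $z_1$ produces a family satisfying (3), with $\eta_0=\delta m$. The constant in Lemma 3 does not depend on $\delta$. We may therefore take $\delta=t^{-2}$ and conclude that $p_t=\varphi(m)+o(1)$ for $m=1/4$ and for $m=1/2$. But the two sample laws are within total variation $t\delta=1/t$, while $\varphi(1/4)\ne\varphi(1/2)$. This is a contradiction.

If $J=\emptyset$, take $\delta=1$. Then (3) holds with right-hand side zero. Letting $\eta\to0$ from both sides in inequality (8) of Appendix D gives $p_{t+c}=p_t$ for $t\ge t_0$. So $p_{t_0}=\varphi(m)$ for all $m\in(0,1)$. The left side is a polynomial in $m$, whereas $\varphi'$ is unbounded near $0$. This is again a contradiction. QED

## VI. Discussion

The proofs locate the source of non-monotonicity. Evenly split ties between two equally good hypotheses cause no net movement of probability under any law. By (9) below, all net movement within a triple comes from three-way ties. This explains why Kam could drop independence for two hypotheses but not for more.

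On the positive side, hypotheses may be strongly correlated through the shared difficulty described after Definition 2, and one new instance per step still suffices. Theorem 3 also supplies monotone ERM learners beyond histograms. One example is choosing a list of labels of fixed length under nested quotas on groups of labels. The coupling shows that every quantile of the error is monotone in these cases.

The results have several limits:

- Theorem 1 compares laws through a coupling. On a single stream of data the leaderboard can still get worse.
- In the negative results, the offending distribution may depend on $t$, and the increase in error may be very small.
- For tie-breaking that inspects the sample, Theorem 4 leaves open the affine classes that are not histogram classes. The smallest consists of the four even-weight patterns on three inputs.
- We treat a fixed hypothesis set and the zero-one loss. Growing hypothesis sets are not addressed.

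## VII. Conclusion

Kam's theorem extends from the expected error of the winner to the whole leaderboard, and from independent hypotheses to symmetric dependence. Among full-support dependence structures, symmetry is also necessary for monotonicity at all error rates. If nothing is assumed about the distribution, a balanced hypothesis set admits a monotone tie rule exactly when it is matroidal. For classifiers this means that it is a histogram class.

## A. Notation

- $N_t$ is the score vector and $\sigma_t$ is the leaderboard.
- $\mathcal R(n)$ is the set of rankings in which the entries of a score vector $n$ are non-increasing from top to bottom.
- $\sigma^a$ is the ranking $\sigma$ with the entries in positions $a$ and $a+1$ swapped.
- $\tilde y(\lambda)=\sum_{t\ge0}e^{-\lambda}\lambda^ty_t/t!$ is the Poisson average of a bounded sequence $y_t$.

## B. Outflow Proof

**To prove.** Lemma 1.

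**Proof.** Condition on a value $N_{t+1}=n$ of positive probability. Then $\sigma_{t+1}$ is uniform on $\mathcal R(n)$. By (2), $\sigma_{t+1/2}$ also lies in $\mathcal R(n)$.

A sequence of outcomes $x^1,\dots,x^{t+1}$ with sum $n$ has probability

$$\prod_{s=1}^{t+1}\kappa(|x^s|)\prod_{i=1}^k\theta_i^{n_i}.$$

This value is unchanged when the coordinates of all the outcomes are permuted by a permutation that fixes $n$. The conditional law of $\sigma_{t+1/2}$ is therefore invariant under these permutations. They act transitively on $\mathcal R(n)$, so that law is uniform too. QED

## C. Inflow Proof

**To prove.** Lemma 2.

**Proof.** Condition on $N_t=n$. Then $\sigma_t$ is uniform on $\mathcal R=\mathcal R(n)$, and $\sigma_{t+1/2}$ lies in $\mathcal R$. We may assume $|\mathcal R|>1$.

An *improving exchange* takes $i<j$ with $n_i=n_j$ and $h_j$ above $h_i$, and exchanges these two entries. They need not be neighbours. Call a function on $\mathcal R$ *ordered* if no improving exchange decreases it.

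*The law of $\sigma_{t+1/2}$ is ordered.* Write this law as $f_0(\sigma)=\sum_xD(x)K(x,\sigma)$, where $K(x,\sigma)$ is the probability that ranking by $n+x/2$ gives $\sigma$. Let $\sigma'$ result from an improving exchange of $i<j$, and let $x'$ be $x$ with those two coordinates swapped. Then $K(x',\sigma')=K(x,\sigma)$. If this number is positive, then $x_j\ge x_i$, and (1) gives $D(x')\ge D(x)$. Summing over $x$ gives $f_0(\sigma')\ge f_0(\sigma)$.

*Averaging preserves this property.* For each pair of positions $a,a+1$ that carry equal scores, define

$$A_af(\sigma)=\tfrac12\big(f(\sigma)+f(\sigma^a)\big).$$

Let $f$ be ordered, and let $\sigma\to\sigma'$ be an improving exchange. If it involves exactly the positions $a,a+1$, then $A_af(\sigma')=A_af(\sigma)$. Otherwise the two exchanged hypotheses have the same relative order in $\sigma^a$ as in $\sigma$, so $\sigma^a\to(\sigma')^a$ is also an improving exchange. Hence $A_af$ is ordered.

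*Averaging does not raise the mean of $\Phi$.* One of $\sigma,\sigma^a$ is a repair of the other. So for ordered $f$,

$$\sum_\sigma\big(f-A_af\big)(\sigma)\,\Phi(\sigma)=\frac14\sum_\sigma\big(f(\sigma)-f(\sigma^a)\big)\big(\Phi(\sigma)-\Phi(\sigma^a)\big)\ge0.$$

Let $A$ be the mean of the operators $A_a$. By induction, $\sum f_0\Phi\ge\sum(A^rf_0)\Phi$ for every $r$. The matrix $A$ defines a symmetric, irreducible and aperiodic Markov chain on $\mathcal R$, so $A^rf_0$ converges to the uniform law. Let $r\to\infty$ and average over $n$. QED

## D. Perturbation Proof

**To prove.** Lemma 3.

**Proof.** The laws of $S_t$ under $D_\eta$ and $D_0$ are within total variation $Ct|\eta|$. By (3), for $t\ge t_0$,

$$0\ge E_{t+c}(D_\eta)-E_t(D_\eta)\ge\eta\big(p_{t+c}(D_0)-p_t(D_0)\big)-C(2t+c)\eta^2-2Ce^{-\gamma t}. \tag{8}$$

The last term is absent if the right-hand side of (3) is zero. Taking $\eta=\pm e^{-\gamma t/2}$ gives

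$$|p_{t+c}(D_0)-p_t(D_0)|\le C(2t+c+2)e^{-\gamma t/2}.$$

Sum this bound over $t,t+c,t+2c,\dots$. QED

## E. Three-Way Tie Proof

**To prove.** Lemma 4.

**Proof.** Let $P_i(t)$ be the probability that Algorithm 1 returns $h_i$ when run on $G$ alone, with the same tie rule.

*Step 1: exponential convergence.* The two score differences against $h_1$ are centred, and their covariance matrix per instance has determinant $q>0$. By the central limit theorem, $P_i(t)$ has a limit $P_i(\infty)$.

Under $D_\eta$, every hypothesis outside $G$ scores below every member of $G$, except with exponentially small probability. This follows from Hoeffding's inequality, uniformly for small $|\eta|$. So (3) holds with $p_t=P_i(t)$. By Lemma 3, $P_i(t)$ converges exponentially fast. The same is then true of its Poisson average $\tilde P_i(\lambda)$.

*Step 2: an exact increment.* Let $W_i$ be the number of instances on which $h_i$ is the only correct member of $G$, minus the number on which it is the only wrong one. The scores in $G$ equal $W_1,W_2,W_3$ plus a common term.

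Put $s(y)=\mathbf 1\{y>0\}+\frac12\mathbf 1\{y=0\}$, and define

$$Q_i=\mathbb E\big[s(W_i-W_j)\,s(W_i-W_l)\big],$$

$$\tau_{ij}=\Pr(W_i=W_j>W_l),\qquad u=\Pr(W_1=W_2=W_3).$$

Write $U=W_i-W_j$ and $V=W_i-W_l$ at time $t$. Write $U'=U+\alpha$ and $V'=V+\beta$ at time $t+1$. Since $\alpha\in\{-1,0,1\}$,

$$s(U)+\tfrac\alpha2\mathbf 1\{U=0\}=s(U')-\tfrac\alpha2\mathbf 1\{U'=0\}.$$

The same identity holds for $V$ and $\beta$. Multiply the two identities and take expectations.

On the left, the cross terms vanish because $\alpha$ and $\beta$ are centred and independent of $(U,V)$. On the right, they vanish by exchangeability of the instances. Indeed, $\mathbb E[\alpha\mid U',V']=U'/(t+1)$, which is zero when $U'=0$, and likewise for $\beta$. Therefore

$$Q_i(t+1)-Q_i(t)=\tfrac14\,\mathbb E\Big[\alpha\beta\big(\mathbf 1\{U=V=0\}-\mathbf 1\{U'=V'=0\}\big)\Big]. \tag{9}$$

Here $\alpha\beta$ is the indicator that the new instance changes $W_i$.

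*Step 3: Fourier form.* Number the triple so that $m_1,m_2>0$. Let $\int$ denote the average over $(\xi_1,\xi_2)\in[-\pi,\pi]^2$, with $\xi_3=-\xi_1-\xi_2$. Then $\mathbf 1\{W_1=W_2=W_3\}=\int e^{\mathrm i\langle\xi,W\rangle}$. Define

$$\psi_i=m_i(1-\cos\xi_i)-\mathrm i\,d\sin\xi_i,\qquad\psi=\psi_1+\psi_2+\psi_3.$$

One step of $W$ has characteristic function $1-\psi$, so (9) equals $\frac14\int\psi_i(1-\psi)^t$. The derivative of a Poisson average is the Poisson average of the increments. Hence

$$\tilde u(\lambda)=\int e^{-\lambda\psi},\qquad\tilde Q_i'(\lambda)=\frac14\int\psi_ie^{-\lambda\psi}. \tag{10}$$

*Step 4: asymptotics.* Put $\Sigma=\sum_i\sin\xi_i=-\frac12\xi_1\xi_2\xi_3+O(|\xi|^5)$. Taking real parts in (10),

$$4\tilde Q_i'(\lambda)=\int e^{-\lambda\operatorname{Re}\psi}\Big[m_i(1-\cos\xi_i)\cos(\lambda d\Sigma)+d\sin\xi_i\,\sin(\lambda d\Sigma)\Big].$$

Substitute $\xi=g/\sqrt\lambda$. The function $\operatorname{Re}\psi$ is at least a positive multiple of $|\xi|^2$, and $\lambda$ times the bracket is $O(|g|^2+|g|^4)$. Dominated convergence gives, with $K=1/(2\pi\sqrt q)$,

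$$\lambda\tilde u\to K,\qquad4\lambda^2\tilde Q_i'\to K\,\mathbb E\Big[\tfrac12m_ig_i^2-\tfrac12d^2g_i^2g_jg_l\Big].$$

In the expectation, $g$ is Gaussian on the plane $g_1+g_2+g_3=0$, with density proportional to $\exp(-\frac12\sum_im_ig_i^2)$. Its covariances are $\mathbb Eg_i^2=(m_j+m_l)/q$ and $\mathbb Eg_ig_j=-m_l/q$. The Gaussian fourth-moment formula gives

$$\mathbb E\,g_i^2g_jg_l=\frac{2m_jm_l-m_i(m_j+m_l)}{q^2}=\frac{3m_jm_l-q}{q^2}.$$

The expectation therefore equals $R_i$ from (4). Integrating from $\lambda$ to infinity,

$$\tilde Q_i(\lambda)=\tilde Q_i(\infty)-\frac{K\,(R_i+o(1))}{4\lambda}.$$

By the definitions, $P_i=Q_i+\sum_{j\ne i}(\rho_{ij}-\frac12)\tau_{ij}+(\rho_i-\frac14)u$. Ties have vanishing probability, so

$$\tilde P_i(\lambda)-P_i(\infty)=\sum_{j\ne i}\big(\rho_{ij}-\tfrac12\big)\tilde\tau_{ij}(\lambda)+\frac K{4\lambda}\big(4\rho_i-1-R_i+o(1)\big). \tag{11}$$

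*Step 5: parts (a) and (b).* With a Poisson sample size, the $W_i$ are independent differences of Poisson variables, with means $d\lambda$ and variances $m_i\lambda$. The local limit theorem gives

$$\Pr(W_i=W_j)\sim\big(2\pi\lambda(m_i+m_j)\big)^{-1/2}.$$

It also shows that, given $W_i=W_j$, the variable $(W_i-d\lambda)/\sqrt\lambda$ has a centred normal limit. This limit is degenerate only if $m_im_j=0$. The independent variable $(W_l-d\lambda)/\sqrt\lambda$ has a centred normal limit that is degenerate only if $m_l=0$. At most one of the $m$'s vanishes, so $W_l<W_i$ has conditional probability tending to $1/2$. Thus

$$\tilde\tau_{ij}\sim\tfrac12\big(2\pi\lambda(m_i+m_j)\big)^{-1/2}.$$

By Step 1, the left side of (11) is exponentially small. The terms of order $\lambda^{-1/2}$ give (a). If all $\rho_{ij}=1/2$, the terms of order $\lambda^{-1}$ give (b).

*Step 6: part (c).* If $m_3=0$, then $d=0$ and $R_1=R_2$. By (b), $\rho_1=\rho_2$, so $P_1-P_2=Q_1-Q_2$.

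The integrals in (10) now factor. The modified Bessel functions satisfy $I_1(y)/I_0(y)=1-\frac1{2y}-\frac1{8y^2}+O(y^{-3})$ [21]. So for $i=1,2$,

$$4\tilde Q_i'=\tilde u\,m_i\Big(1-\frac{I_1(\lambda m_i)}{I_0(\lambda m_i)}\Big)=\tilde u\Big(\frac1{2\lambda}+\frac1{8\lambda^2m_i}+O(\lambda^{-3})\Big).$$

If $m_1\ne m_2$, then $\tilde Q_1'-\tilde Q_2'$ is asymptotic to a nonzero multiple of $\lambda^{-3}$. The difference $\tilde P_1-\tilde P_2$ then approaches its limit at the exact order $\lambda^{-2}$, which contradicts Step 1. QED

## F. Three Patterns in a Non-Affine Class

**To prove.** Call a subset of $\mathbb F_2^n$ affine if it is closed under sums of three elements. From any non-affine set, one can obtain a set of exactly three patterns on two coordinates by fixing some coordinates and deleting others. Fixing a coordinate means keeping the members that have a given value there, and then deleting that coordinate.

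**Proof.** Among the non-affine sets obtainable in this way, take one with the fewest coordinates. Call it $C\subseteq\mathbb F_2^n$. Then $n\ge2$, and if $n=2$ then $|C|=3$. Suppose $n\ge3$.

Some three elements of $C$ have a sum outside $C$. After a translation, we may assume that this sum is $0$. Deleting any coordinate gives an affine set, which must contain $0$. Hence $C$ contains every unit vector.

Fixing a coordinate to $0$ gives an affine set that contains all its unit vectors but not $0$. That set consists exactly of the vectors of odd weight. So a vector with at least one zero coordinate belongs to $C$ exactly when its weight is odd.

Three vectors of odd weight cannot sum to $0$. Therefore the all-ones vector belongs to $C$, and $n$ is even, so $n\ge4$. Fixing the first coordinate to $1$ now leaves $2^{n-2}+1$ vectors. This is not a power of two, so that set is not affine. This contradicts the minimality of $n$. QED
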